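# A short proof of exact block-sparse recovery via block OMP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block orthogonal matching pursuit (BOMP) is known to recover every block $K$-sparse vector from noiseless measurements when the block restricted isometry constant satisfies $\delta_{K+1}<1/\sqrt{K+1}$. We give a short proof of this sharp result. The isometry property is applied to a single vector, and the triangle and Cauchy–Schwarz inequalities then exclude a wrong selection. The argument extends to redundant blocks and to multiple measurement vectors. In those settings the isometry condition is imposed on bases of the block subspaces, and the component of the signal in each subspace is recovered. The threshold is $1/\sqrt{K+1}$ when blocks are selected by correlation with these bases, and $1/(\sqrt K+1)$ when they are selected by orthogonal projection.

**Keywords:** Block sparsity; Greedy algorithms; Restricted isometry property; Redundant blocks; Multiple measurement vectors

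## 1. Introduction

Many problems in signal processing require a sparse solution of
$$\mathbf y=\mathbf A\mathbf x,\qquad \mathbf A\in\mathbb R^{m\times N}. \tag{1}$$
Orthogonal matching pursuit (OMP) builds such a solution one column at a time. Its block version, BOMP [2], selects a group of columns at a time. Both are commonly analyzed through the restricted isometry property (RIP) or its block analogue [3].

For OMP, Davenport and Wakin [4] proved that $\delta_{K+1}<1/(3\sqrt K)$ ensures recovery in $K$ iterations. The threshold was raised to $1/(\sqrt K+1)$ in [5,6], and refined for unit-norm columns in [7,8]. Mo [9] obtained the sharp value $1/\sqrt{K+1}$.

Fu, Li, Zhang and Zou [1] gave block RIP conditions for BOMP and for two extensions. The first, BOMPR, allows redundant blocks, whose columns are linearly dependent. The second, BMMVR, also allows multiple measurement vectors (MMV). The sharp threshold for BOMP was later established by Wen et al. [10] and by Chen and Ge [11]; see also Li and Wen [12]. To our recollection, its MMV version for non-redundant blocks is in [13].

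The contribution of this paper is a simpler proof. Theorem 1 gives the BOMP guarantee with the sharp constant, and its central step is the single line (4). Theorems 2 and 3 derive the redundant and MMV cases. No lemma from the cited papers is used.

The copy of [1] available to us ends at its Lemma 1, before its algorithms and theorems are stated. We recall its threshold as $1/(\sqrt K+1)$, but could not check this. For BOMP, Theorem 1 has the best possible threshold on $\delta_{K+1}$ in any case (Remark 1). Our definitions of BOMPR and BMMVR are reconstructed from the description in the abstract and introduction of [1]. We treat two natural selection rules, and do not claim that either is verbatim the rule of [1].

Section 2 treats BOMP and BOMPR, and Section 3 treats BMMVR. Section 4 compares the argument with earlier proofs. Section 5 concludes.

Our notation is as follows. All vectors and matrices are real. The Euclidean norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\mathbf A^\dagger$ is the Moore–Penrose pseudo-inverse. The $i$th blocks of $\mathbf A$ and $\mathbf x$ are $\mathbf A[i]$ and $\mathbf x[i]$. For a set $\Theta$ of block indices, $\mathbf A_\Theta$ and $\mathbf x_\Theta$ consist of the blocks indexed by $\Theta$. Throughout, $K\ge1$ is an integer.

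## 2. BOMP and its extension BOMPR

We first fix the definitions, then prove the guarantee for BOMP, and finally allow redundant blocks.

### 2.1. Preliminaries

Let $\mathbf A=[\mathbf A[1]\ \cdots\ \mathbf A[M]]$, where $\mathbf A[i]$ has $d_i$ columns, and partition $\mathbf x$ accordingly. The sizes $d_i$ may differ.

**Definition 1** ([3]). The support of $\mathbf x$ is $\{i:\mathbf x[i]\ne\mathbf 0\}$. The vector is *block $K$-sparse* if its support has at most $K$ elements.

**Definition 2** ([3]). The *block RIP constant* $\delta_K(\mathbf A)$ is the least $\delta\ge0$ such that, for all block $K$-sparse $\mathbf h$,
$$(1-\delta)\|\mathbf h\|^2\le\|\mathbf A\mathbf h\|^2\le(1+\delta)\|\mathbf h\|^2 .$$

If $|\Theta|\le K+1$ and $\delta=\delta_{K+1}(\mathbf A)$, Definition 2 places the eigenvalues of the symmetric matrix $\mathbf I-\mathbf A_\Theta^T\mathbf A_\Theta$ in $[-\delta,\delta]$. Hence
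$$\|\mathbf h-\mathbf A_\Theta^T\mathbf A_\Theta\mathbf h\|\le\delta\|\mathbf h\|\qquad\text{for all }\mathbf h. \tag{2}$$

### 2.2. Exact recovery by BOMP

**Algorithm 1 (BOMP).** Start with $\Lambda=\varnothing$, $\hat{\mathbf x}=\mathbf 0$ and $\mathbf r=\mathbf y$. While $\mathbf r\ne\mathbf 0$, repeat:

1. Choose any $j$ maximizing $\|\mathbf A[j]^T\mathbf r\|$, and add it to $\Lambda$.
2. Set $\hat{\mathbf x}_\Lambda=\mathbf A_\Lambda^\dagger\mathbf y$, with the other blocks zero, and set $\mathbf r=\mathbf y-\mathbf A\hat{\mathbf x}$.

**Theorem 1.** *Let $\mathbf y=\mathbf A\mathbf x$, where $\mathbf x$ has support $\Gamma$ and $|\Gamma|\le K$. If*
$$\delta:=\delta_{K+1}(\mathbf A)<\frac1{\sqrt{K+1}},$$
*then BOMP stops after exactly $|\Gamma|$ iterations, with $\Lambda=\Gamma$ and $\hat{\mathbf x}=\mathbf x$.*

**Proof.** Consider an iteration that begins with $\Lambda\subseteq\Gamma$, as the first one does, and let $j$ be the index it selects. Put
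$$\mathbf z=\mathbf x-\hat{\mathbf x},\qquad \mathbf c=\mathbf A^T\mathbf r=\mathbf A^T\mathbf A\mathbf z .$$
The vector $\mathbf z$ is supported in $\Gamma$, and it is nonzero because $\mathbf A\mathbf z=\mathbf r\ne\mathbf 0$.

Suppose that $j\notin\Gamma$. Write $a=\|\mathbf z_\Gamma-\mathbf c_\Gamma\|$ and $b=\|\mathbf c[j]\|$. Since $\mathbf c[j]$ is a largest block of $\mathbf c$, we have $\|\mathbf c_\Gamma\|\le\sqrt K\,b$. Since $\mathbf z[j]=\mathbf 0$, inequality (2) with $\Theta=\Gamma\cup\{j\}$ and $\mathbf h=\mathbf z_\Theta$ reads
$$a^2+b^2\le\delta^2\|\mathbf z\|^2. \tag{3}$$
The triangle and Cauchy–Schwarz inequalities now give
$$\|\mathbf z\|\le a+\sqrt K\,b\le\sqrt{K+1}\,\sqrt{a^2+b^2}\le\sqrt{K+1}\,\delta\|\mathbf z\|<\|\mathbf z\|, \tag{4}$$
a contradiction. Thus $j\in\Gamma$.

The index $j$ is also new. Indeed, $\langle\mathbf c,\mathbf z\rangle=\|\mathbf r\|^2>0$, so $\mathbf c\ne\mathbf 0$ and hence $\mathbf c[j]\neq\mathbf 0$, whereas least squares makes $\mathbf c_\Lambda=\mathbf 0$.

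Every iteration therefore adds a new element of $\Gamma$, and the algorithm stops with $\Lambda\subseteq\Gamma$. At that point $\mathbf A(\mathbf x-\hat{\mathbf x})=\mathbf 0$ and $\mathbf x-\hat{\mathbf x}$ is block $K$-sparse. As $\delta<1$, we get $\hat{\mathbf x}=\mathbf x$, which forces $\Lambda=\Gamma$. ∎

**Remark 1.** The threshold cannot be raised. By [10, Theorem 2], for all $d,K\ge1$ and $1/\sqrt{K+1}\le\delta<1$, there are a dictionary with blocks of size $d$ and $\delta_{K+1}=\delta$, and a block $K$-sparse vector, for which BOMP may fail in $K$ iterations.

**Remark 2.** Suppose the selection step only ensures $\|\mathbf c[i]\|\le\kappa\|\mathbf c[j]\|$ for all $i$, with a fixed $\kappa\ge1$. Then $\mathbf c\ne\mathbf 0$ still implies $\mathbf c[j]\ne\mathbf 0$, and (4) holds with $\kappa^2K$ in place of $K$. The conclusion of Theorem 1 therefore remains true whenever
$$\delta^2(1+\kappa^2K)<1. \tag{5}$$

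### 2.3. Exact recovery by BOMPR

Now let the blocks $\mathbf A[i]$ be arbitrary nonzero matrices. If a block is redundant, then $\mathbf A$ has no block RIP constant below $1$, and adding a null vector of $\mathbf A[i]$ to $\mathbf x[i]$ does not change $\mathbf y$. The objects to recover are therefore the components $\mathbf A[i]\mathbf x[i]$.

Let $S_i$ be the range of $\mathbf A[i]$, and let $\mathbf P_i=\mathbf A[i]\mathbf A[i]^\dagger$ be the orthogonal projector onto it. Choose any matrix $\mathbf B[i]$ whose columns form a basis of $S_i$, and put $\mathbf B=[\mathbf B[1]\ \cdots\ \mathbf B[M]]$.

**Algorithm 2 (BOMPR).** Run Algorithm 1, choosing $j$ in step 1 by one of these rules:

- **Rule I:** maximize $\|\mathbf B[j]^T\mathbf r\|$.
- **Rule II:** maximize $\|\mathbf P_j\mathbf r\|$.

**Theorem 2.** *Let $\mathbf y=\mathbf A\mathbf x$ and $\Gamma=\{i:\mathbf A[i]\mathbf x[i]\ne\mathbf 0\}$, with $|\Gamma|\le K$. Assume that*
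$$\delta_{K+1}(\mathbf B)<\frac1{\sqrt{K+1}}\ \text{ for Rule I},\qquad \delta_{K+1}(\mathbf B)<\frac1{\sqrt K+1}\ \text{ for Rule II}. \tag{6}$$
*Then BOMPR stops after exactly $|\Gamma|$ iterations, with $\Lambda=\Gamma$ and $\hat{\mathbf x}[i]=\mathbf A[i]^\dagger\mathbf A[i]\mathbf x[i]$ for all $i$. In particular, $\mathbf A[i]\hat{\mathbf x}[i]=\mathbf A[i]\mathbf x[i]$ for all $i$.*

**Proof.** Write $\mathbf A[i]\mathbf x[i]=\mathbf B[i]\mathbf w[i]$. Then $\mathbf y=\mathbf B\mathbf w$, and $\mathbf w$ has support $\Gamma$. The matrices $\mathbf A_\Lambda$ and $\mathbf B_\Lambda$ have the same range, so they give the same least-squares residual. Under Rule I, the selections are thus those of BOMP for the dictionary $\mathbf B$, and Theorem 1 applies.

For Rule II, let $\delta=\delta_{K+1}(\mathbf B)$. The singular values of $\mathbf B[i]$ lie between $\sqrt{1-\delta}$ and $\sqrt{1+\delta}$, and its range is $S_i$. For every $i$, the selected index $j$ therefore satisfies
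$$\frac{\|\mathbf B[i]^T\mathbf r\|}{\sqrt{1+\delta}}\le\|\mathbf P_i\mathbf r\|\le\|\mathbf P_j\mathbf r\|\le\frac{\|\mathbf B[j]^T\mathbf r\|}{\sqrt{1-\delta}} .$$
This is the situation of Remark 2 for $\mathbf B$, with $\kappa^2=(1+\delta)/(1-\delta)$. Condition (5) is $\kappa^2K\delta^2<1-\delta^2$. It simplifies to $K\delta^2<(1-\delta)^2$, which is the second condition in (6).

Under either rule, the algorithm stops after $|\Gamma|$ iterations with $\Lambda=\Gamma$. Since $\mathbf B_\Gamma$ is injective, the sum of the spaces $S_i$, $i\in\Gamma$, is direct. Hence $\mathbf A_\Gamma\mathbf u=\mathbf y$ holds exactly when $\mathbf A[i]\mathbf u[i]=\mathbf A[i]\mathbf x[i]$ for each $i\in\Gamma$. The minimum-norm solution $\mathbf A_\Gamma^\dagger\mathbf y$ is then found block by block, which gives the stated formula on $\Gamma$. Outside $\Gamma$, both sides of the formula vanish. ∎

**Remark 3.** If every $\mathbf B[i]$ has orthonormal columns, the two rules coincide. The larger threshold in (6) then applies to Rule II as well.

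## 3. BMMVR: multiple measurement vectors

Let $\mathbf Y=\mathbf A\mathbf X$ with $\mathbf X\in\mathbb R^{N\times L}$, and let $\mathbf X[i]$ be the $i$th block of rows of $\mathbf X$.

**Algorithm 3 (BMMVR).** Run Algorithm 2 with matrices $\mathbf Y,\hat{\mathbf X},\mathbf R$ in place of $\mathbf y,\hat{\mathbf x},\mathbf r$. Rule I maximizes $\|\mathbf B[j]^T\mathbf R\|_F$, and Rule II maximizes $\|\mathbf P_j\mathbf R\|_F$.

**Theorem 3.** *Let $\Gamma=\{i:\mathbf A[i]\mathbf X[i]\ne\mathbf 0\}$, with $|\Gamma|\le K$, and assume (6). Then BMMVR stops after exactly $|\Gamma|$ iterations, with $\Lambda=\Gamma$ and $\hat{\mathbf X}[i]=\mathbf A[i]^\dagger\mathbf A[i]\mathbf X[i]$ for all $i$. If no block is redundant, then $\hat{\mathbf X}=\mathbf X$.*

**Proof.** Stack the rows of each of $\mathbf X$, $\mathbf Y$ and $\mathbf R$ into a vector. Frobenius norms become Euclidean norms, and left multiplication by a matrix $\mathbf M$ becomes multiplication by $\mathbf M\otimes\mathbf I_L$. Also, $(\mathbf M\otimes\mathbf I_L)^\dagger=\mathbf M^\dagger\otimes\mathbf I_L$. Thus BMMVR is BOMPR for the blocks $\mathbf A[i]\otimes\mathbf I_L$ with bases $\mathbf B[i]\otimes\mathbf I_L$.

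The Gram matrices $(\mathbf B_\Theta^T\mathbf B_\Theta)\otimes\mathbf I_L$ and $\mathbf B_\Theta^T\mathbf B_\Theta$ have the same set of eigenvalues. The block RIP constant is therefore unchanged, and Theorem 2 applies. For a non-redundant block, $\mathbf A[i]^\dagger\mathbf A[i]=\mathbf I$. ∎

## 4. Comparison with earlier proofs

The arguments in [5–8] make two separate estimates. They bound the best correlation inside the support from below, and they bound the correlations outside it from above by a near-orthogonality inequality. Lemma 1 of [1] is an inequality of this type. In our notation, estimating separately amounts to using $a\le\delta\|\mathbf z\|$ and $b\le\delta\|\mathbf z\|$, which gives the threshold $1/(\sqrt K+1)$. However, $a$ and $b$ are the norms of disjoint parts of one vector. Bounding that vector, as in (3), replaces two estimates by one and yields the sharp constant.

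The shortest earlier proof of the sharp constant known to us is Mo's [9], for blocks of size one. After bounding the correlations inside the support, it normalizes $\mathbf z$ and expands
$$\|\mathbf A(\mathbf z+t\mathbf e_j)\|^2-\|\mathbf A(t^2\mathbf z-t\mathbf e_j)\|^2,\qquad t=\pm\frac{\sqrt{K+1}-1}{\sqrt K},$$
where $\mathbf e_j$ is a coordinate vector. It then applies the RIP to both terms and simplifies. The block proof in [10], which also covers noise, adds an auxiliary vector in the wrong block and a RIP lemma for the projected dictionary. The proof in [12] uses a similar identity and optimizes over a free parameter. The proof of Theorem 1 needs no such identity, parameter, auxiliary vector or projection lemma.

Its ingredients are familiar. Inequality (2) is standard, and writing the residual as $\mathbf A\mathbf z$ with $\mathbf z$ supported in $\Gamma$ is the usual induction step [5–8]. The relaxed selection in Remark 2 is that of weak OMP; see [7]. Applying Cauchy–Schwarz to disjoint parts of $(\mathbf I-\mathbf A^T\mathbf A)\mathbf z$ is a device we recall from Foucart's analysis of hard thresholding pursuit [14]. We have not seen it used to obtain the sharp threshold for OMP or BOMP.

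## 5. Conclusion

The sharp noiseless guarantee for BOMP follows from one spectral bound, the triangle inequality and the Cauchy–Schwarz inequality. Under condition (6) on bases of the block subspaces, the same argument recovers the subspace components for redundant blocks, with one or several measurement vectors.
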